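\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Haar}{\mathsf{Haar}}
\newcommand{\Par}{\mathsf P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\fA}{\mathrm A}
\newcommand{\sa}{\mathsf a}
\newcommand{\ii}{\mathrm i}

\title{SYK ground states form quantum state designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how random the states of the quartic Sachdev--Ye--Kitaev (SYK) model on $n$ Majorana modes look to an observer who does not know the couplings. We prove that, for an absolute constant $c>0$ and all large even $n$, the disorder average of $n^c$ copies of the \emph{ground state} is within trace distance $n^{-c}$ of the same average for a Haar-random state in a random parity sector. At every fixed positive temperature, $n^c$ copies of the Gibbs state are equally close to the maximally mixed state. Our exponent $c$ is small. It cannot exceed one, since $O(n)$ copies suffice to tell the ensembles apart, and for Gibbs states we show that the exponent in the number of copies can be taken arbitrarily close to one at sufficiently high constant temperature.
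\end{abstract}

\setcounter{tocdepth}{2}
{\footnotesize\tableofcontents}

\section{Introduction}

Learnability and pseudorandomness pull in opposite directions, and the Sachdev--Ye--Kitaev model \cite{SY93,Kit15} has a claim to both. Its Hamiltonian is
\[
 H=H(\vec g)=\sigma_n\sum_{I\in\binom{[n]}4}g_I\Gamma_I,\qquad \sigma_n=\sqrt{6/n^3},\qquad \Gamma_I=\prod_{i\in I}\psi_i,
\]
where the $\psi_i$ are Majorana operators and the $g_I$ are independent standard Gaussians. It is a standard model of quantum chaos, and its eigenvectors are often treated as random vectors. Yet Anshu, Arunachalam, Chen and Hwang \cite{AACH26} showed that polynomially many copies of its Gibbs state determine all the couplings, at any constant temperature. Schmidhuber and Zlokapa \cite{SZ26} then gave a polynomial-time learning algorithm.

One stated aim of \cite{AACH26} was to test the expectation that chaos makes this model pseudorandom. A learning algorithm shows that any such behavior must end after polynomially many copies. It does not show whether there is any to begin with. We therefore ask:
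\begin{quote}\centering
\emph{If the couplings are unknown, can a few copies of an SYK ground state or Gibbs state\\ be told apart from a completely random state?}
\end{quote}
There are good reasons to think that they can. The Hamiltonian has only $O(n^4)$ parameters. Its ground state has extensive energy, so its four-point functions are inverse polynomial in size, whereas those of a Haar-random state are exponentially small. For the quadratic SYK model two copies are in fact enough. Its ground state $\xi$ is Gaussian, so measuring $\sum_i\psi_i\otimes\psi_i$ on $\xi\otimes\xi$ always returns zero \cite{Bra05}, an outcome that has probability $O(n^{-1/2})$ for a Haar-random state.

\subsection{Main result}

We show that the quartic model behaves differently: no measurement on a small polynomial number of copies detects any structure. The measurement may be entangled across all copies and computationally unbounded.

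\paragraph{Ground states.}
The Hamiltonian preserves the two parity sectors $\cH_\pm$, so the natural point of comparison is
\[
 \Haar_k=\tfrac12\sum_\pm\ \E_{\xi\sim\mathrm{Haar}(\cH_\pm)}(\xi\xi^\dagger)^{\otimes k}.
\]
Let $E_0$ be the ground energy and $\xi_{\vec g}$ the ground state. In case of degeneracy, we choose uniformly a sector in which $E_0$ is attained, and then a uniformly random ground vector in it. A matrix $O\in O(n)$ defines the automorphism $\mathcal U_O:\psi_i\mapsto\sum_jO_{ji}\psi_j$, which preserves the law of $H$. We write $\mathcal T_k(\rho)=\E_O\,\mathcal U_O(\rho)^{\otimes k}$ for the average over Haar-random $O$.

\begin{theorem}[Ground states form designs]\label{thm:ground}
There is an absolute constant $c>0$ such that, for all sufficiently large even $n$ and all $k\le n^c$,
\[
 \big\|\E_{\vec g}\,(\xi_{\vec g}\xi_{\vec g}^\dagger)^{\otimes k}-\Haar_k\big\|_1\le n^{-c}.
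\]
More generally, fix $\eta\in(0,1/2]$. With probability $1-O_\eta(1/n)$ over $\vec g$, every unit eigenvector $\xi$ of definite parity and energy at most $E_0+n^{1-\eta}$ satisfies $\|\mathcal T_k(\xi\xi^\dagger)-\Haar_k\|_1\le n^{-c\eta}$ for all $k\le n^{c\eta}$.
\end{theorem}

\paragraph{Gibbs states.}
Let $\rho_\beta=e^{-\beta H}/\tr e^{-\beta H}$ and $d_n=2^{n/2}$.

\begin{theorem}[Gibbs states at every fixed temperature]\label{thm:gibbs}
Fix $\beta>0$ and put $\Delta_k=\|\E_{\vec g}\,\rho_\beta^{\otimes k}-(I/d_n)^{\otimes k}\|_1$. For all sufficiently large even $n$ (depending on $\beta$):
\begin{enumerate}
\item[(a)] $\Delta_k\le n^{-c}$ for all $k\le n^c$, where $c>0$ does not depend on $\beta$;
\item[(b)] if $\vartheta:=8e\beta(1+\beta)<1$, then $\Delta_k=O(k/n^{1-\vartheta})$ for all $k$.
\end{enumerate}
\end{theorem}

In particular, an observer who does not know the couplings cannot distinguish two fixed temperatures from $n^c$ copies.

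\paragraph{Number of copies.}
The next result shows that polynomial order is the most one can hope for, and that Theorem~\ref{thm:gibbs}(b) has the optimal exponent in the limit $\beta\to0$.

\begin{theorem}[Linearly many copies distinguish]\label{thm:test}
Fix $\beta>0$. There is a constant $C_\beta$ such that, for all sufficiently large even $n$ and $k\ge C_\beta n$, both $\Delta_k$ and $\|\E_{\vec g}(\xi_{\vec g}\xi_{\vec g}^\dagger)^{\otimes k}-\Haar_k\|_1$ are at least $3/2$.
\end{theorem}

\subsection{Proof overview}

\subsubsection{From designs to a characteristic function}
The averaged state of $k$ copies, or \emph{replicas}, is invariant under $O(n)$. By Howe duality it is determined by the function $\phi(R)=\tr[\rho^{\otimes k}\pi_n(R)]$, where $\pi_n(R)$ rotates the replicas into one another by $R\in SO(k)$. For a Haar-random state, $\phi$ has a narrow peak at each signed permutation matrix and is tiny elsewhere. We show that the SYK function has no other peaks, and that its peaks have the right shape. Fourier inversion loses a factor $\exp(O(k^2\log n))$, so we use pointwise bounds only when they are even smaller than the inverse of this factor.

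\subsubsection{Energy excludes other peaks}
A rotation of the replicas would conserve the total energy of a quadratic Hamiltonian. For a quartic Hamiltonian, any rotation that is not close to a signed permutation shifts some quartic observable by much more than its fluctuations. The rotated state is then almost orthogonal to the original one (Section~\ref{sec:decay}).

\subsubsection{Polarization controls the shape of a peak}
We bound the error near a peak by one number, the largest second moment $\Lambda(\rho)$ of a normalized fermion bilinear (Section~\ref{sec:design}). Pure Gaussian states have $\Lambda=n/2$, and we need $\Lambda\le n^{1-\Omega(1)}$.

\subsubsection{Low-energy states are unpolarized}
If the ground state were polarized, a weak bilinear field of strength $\epsilon$ would lower the energy by order $\epsilon n$. By symmetry and concentration, so would a \emph{random} field. To exclude this at zero temperature, we make the random field dynamical by replacing each of its signs with a qubit. The square of the bilinear response is then bounded by the response to a quartic field, which Gaussian integration by parts controls (Section~\ref{sec:polar}).

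\section{Discussion}

\paragraph{Earlier work.}
Nakata and Osborne \cite{NO14} asked how close thermal states of random Hamiltonians come to state designs. They obtained designs of higher order for fully nonlocal interactions, and a $1$-design for local ones. Designs are also known to arise from partial measurements of many-body states \cite{Cot23}, and from time evolution under Hamiltonians whose locality grows with $n$ \cite{Cui25}. The second of these works shows that constant-local \emph{dynamics} can be distinguished from Haar-random dynamics with inverse-polynomial advantage, by measuring one Pauli operator on two copies. Our test in Theorem~\ref{thm:test} is built on the same idea.

For SYK, rigorous results on eigenvectors include \cite{BC26,He26,NW26}. Of these, the closest in spirit is the work of Nanda and Wang \cite{NW26}, who use $O(n)$ invariance to prove a volume law for eigenstate entanglement. We are not aware of an earlier proof that SYK ground states form even a $2$-design with vanishing error. Invariance alone cannot give this, because the quadratic model has it too.

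\paragraph{Origin of the techniques.}
The description of the $O(n)$-invariant operators is Howe's \cite{How89}. It was recently developed for matchgates in \cite{STT26,Bra26} and applied to $2$-designs from doped matchgate circuits in \cite{Tri26}. The two-copy characteristic function is used in \cite{LB26} to prove lower bounds for such circuits. Bounds of the type in Corollary~\ref{cor:gram} are known from work on the commutation index \cite{HO22,ACKK25} and on fermionic density matrices \cite{Chr24}. The anticommutator step in Lemma~\ref{lem:deriv}(c) is modeled on \cite{Chr24}, and the rotation used in that lemma appears in \cite{BL08}. Controlling energy leakage by nested commutators goes back to \cite{AKL16}. Our use of Markov's inequality follows the polynomial method of \cite{CGTV24}, and \eqref{eq:pull} is the pull-through formula of quantum field theory. Theorem~\ref{thm:gibbs}(b) rests on the local-quench estimate of \cite{AACH26}.

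\paragraph{What remains open.}
We have not optimized $c$. We expect the true threshold to be $k=\Theta(n)$ at all temperatures, but the cost of Fourier inversion stops our general argument before $k=\sqrt n$. Our designs have additive error, and we treat only the quartic model. We also do not cover Gibbs states with $\beta$ growing with $n$, or eigenstates at an extensive distance from the spectral edges. For eigenstates of nonzero energy density, the only missing ingredient is a bound on $\Lambda$.

\section{Preliminaries}

\subsection{Definitions}
Throughout, $n$ is even and large, and $C$ denotes absolute constants that may change between lines. We write $\tr$ for the ordinary trace and $\Tr$ for the normalized one; states have $\tr\rho=1$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We have $\{\psi_i,\psi_j\}=2\delta_{ij}$, and $\Gamma_S$ is the product over $S$ in increasing order. An operator is \emph{even} if it commutes with the parity operator $\Par$. We also write $H=\sum_{i,j,l,m}J_{ijlm}\psi_i\psi_j\psi_l\psi_m$ with $J$ totally antisymmetric, and regard $J$ as an $n^2\times n^2$ matrix.

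For a real antisymmetric matrix $b$, let $B_b=\ii\sum_{i<j}b_{ij}\psi_i\psi_j$. Then $\|B_b\|=\|b\|_1/2$. The \emph{polarization} of a state is
\[
 \Lambda(\rho)=\max\Big\{\tr[\rho B_b^2]:\textstyle\sum_{i<j}b_{ij}^2=1\Big\}\ge1 .
\]
Let $M_r(\rho)=(\tr[\rho\Gamma_S^\dagger\Gamma_{S'}])_{|S|=|S'|=r}$ be the Gram matrix of the monomials of degree $r$. Splitting a vector into real and imaginary parts gives $\|M_1\|\le2$ and $\|M_2\|\le2\Lambda$.

Define derivatives by $\partial_S\Gamma_T=\mathbf 1_{S\subseteq T}\,\Gamma_S\Gamma_T$. Then $\partial_S$ is the ordered product of the $\partial_i$ with $i\in S$, and $\partial_i$ is half the graded commutator with $\psi_i$. Put
\[
 D_r(Y)=\Big\|\sum_{|S|=r}(\partial_SY)^\dagger\partial_SY\Big\|^{1/2}.
\]

\subsection{Basic estimates}
The three lemmas in this subsection are proved in Appendix~\ref{app}.

\begin{lemma}[Product states]\label{lem:product}
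Let $W=\sum_{i\le n}\psi_i\otimes x_i$, where the $x_i$ are Hermitian contractions. In every product state, $\langle W^{2r}\rangle\le(Cnr)^r$ for all $r\ge1$.
\end{lemma}

\begin{cor}\label{cor:gram}
Every state $\rho$ on $n$ modes satisfies
\[
 \sum_{i_1,\dots,i_{2r}}|\tr[\rho\,\psi_{i_1}\cdots\psi_{i_{2r}}]|^2\le(Cnr)^r,\qquad \|M_r(\rho)\|_F^2\le(Cn/r)^r .
\]
Consequently $\|\sum_Iu_I\Gamma_I\|\le Cn\|\vec u\|_2$ and $\sum_I\tr[\rho\Gamma_I]^2\le Cn^2$, where $I$ ranges over quartets. In particular, $\vec g\mapsto H(\vec g)$ is $Cn^{-1/2}$-Lipschitz in operator norm.
\end{cor}
\begin{proof}
For the first bound, take $x_i=\overline{\psi_i}$ and the state $\rho\otimes\overline\rho$. Each entry of $M_r$ occurs $r!^2$ times in that sum, which gives the second. The rest follows from $\|M_4(\rho)\|\le Cn^2$ for all $\rho$.
\end{proof}

\begin{lemma}[Majorana derivatives]\label{lem:deriv}
\begin{enumerate}
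\item[(a)] If $Y$ has degree at most $\ell$ in any number of Majoranas, then $D_r(Y)\le\ell^r\|Y\|$.
\item[(b)] For such $Y$, we have $\|[H,Y]\|\le C\ell^4\sqrt n\,\|Y\|\max_i\|\partial_iH\|$.
\item[(c)] If $Y$ is even and Hermitian on $n$ modes, then $\|Y-\Tr Y\|^2\le n\sum_{r=2,4,6,\dots}rD_r(Y)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Typical disorder]\label{lem:typical}
We have $\E\max_i\|\partial_iH\|\le C$. For each fixed $\beta>0$ there is $\gamma>0$ such that the following hold with probability $1-O_\beta(1/n)$.
\begin{enumerate}
\item[(a)] $\max_i\|\partial_iH\|\le C$, $\ \|J\|\le C\sqrt{\log(n)/n}$, and $\sigma_n^2\|\vec g\|_2^2\le n$.
\item[(b)] $\rho_\beta$ has weight at most $e^{-\beta\gamma n}$ on energies above $-\gamma n$. In particular $E_0\le-\gamma n$.
\item[(c)] $\|\rho_\beta\|\le e^{-\gamma n}$ and $|\tr[\rho_\beta\Par]|\le n^{-1/4}$.
\end{enumerate}
\end{lemma}

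We will also use the elementary bounds
\begin{equation}\label{eq:elementary}
 \|H\|\le\tfrac14\sum_i\|\partial_iH\|,\qquad \|[H,B_b]\|\le2\sum_i\|\partial_iH\|\,\|b_i\|_2,
\end{equation}
where $b_i$ is the $i$th row of $b$. Finally, Duhamel's formula and Gaussian integration by parts give the sum rule
\begin{equation}\label{eq:sumrule}
 -\E\tr[\rho_\beta H]=\beta\sigma_n^2\sum_I\E\int_0^1\tr[\rho_\beta^{1-t}\,\Gamma_I^0\,\rho_\beta^t\,\Gamma_I^0]\,dt,\qquad\Gamma_I^0=\Gamma_I-\tr[\rho_\beta\Gamma_I].
\end{equation}
It remains true if $\rho_\beta$ is the Gibbs state of $H$ plus a deterministic operator on a larger space.

\section{Replica rotations}\label{sec:replica}

On $k\ge2$ replicas, the operators $\psi_i^a=\Par^{\otimes(a-1)}\otimes\psi_i\otimes I^{\otimes(k-a)}$ are $nk$ Majoranas. For $v\in\mathbb R^k$ put $\psi_i(v)=\sum_av_a\psi_i^a$, and let $Q_{ab}=\sum_i\psi_i^a\psi_i^b$. Since $n$ is even, the formula $\pi_n(e^X)=\exp(\frac14\sum_{a,b}X_{ab}Q_{ab})$ defines a unitary representation of $SO(k)$. It satisfies
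\[
 \pi_n(R)\,\psi_i(v)\,\pi_n(R)^\dagger=\psi_i(Rv).
\]
The representation $\pi_2$ is the exterior algebra of $\mathbb C^k$, and $\pi_{2t}\cong\pi_2^{\otimes t}$. Hence $\Tr\pi_{2t}=h^t$, where
\begin{equation}\label{eq:h}
 0\le h(R):=\det\frac{I+R}2\le e^{-\|R-I\|_F^2/8},\qquad h(R)\ge e^{-\|R-I\|_F^2}\ \text{ if }\|R-I\|_F\le1 .
\end{equation}
Indeed, if $R$ has rotation angles $\theta_j$, then $h=\prod_j\cos^2(\theta_j/2)$ and $\|R-I\|_F^2=8\sum_j\sin^2(\theta_j/2)$.

For a state $\omega$ of the replicas, let $\phi_\omega(R)=\tr[\omega\pi_n(R)]$. Let $\overline\omega$ denote the average of $\omega$ under $\psi_i^a\mapsto\sum_jO_{ji}\psi_j^a$ with $O\in O(n)$. If $\omega=\rho^{\otimes k}$ with $\rho$ even, this average is $\mathcal T_k(\rho)$.

\paragraph{The Fourier norm.}
Any polynomial in the entries of $R$ can be written as $u(R)=\sum_\lambda\tr[u_\lambda\lambda(R)]$, a finite sum over irreducible representations. Its Fourier norm is $\|u\|_\fA=\sum_\lambda\|u_\lambda\|_1$. This norm is submultiplicative, and $\|\tr[Y\pi(\cdot)]\|_\fA\le\|Y\|_1$ for every unitary representation $\pi$ \cite{Eym64}.

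Let $\mathcal E$ be the space of polynomials of degree at most $nk$. It contains $\phi_\omega h^t$ for $t\le n/2$. Write $\pi(f)=\int f(R)\pi(R)\,dR$, with normalized Haar measure. Call $f\in\mathcal E$ a \emph{test} if $\pi(f)$ is a Hermitian contraction for every $\pi$. By Plancherel's formula and submultiplicativity, every test satisfies
\begin{equation}\label{eq:test}
 \|f\|_{L^1}\le\sqrt{\dim\mathcal E}\le(nk+1)^{k^2/2},\qquad\|\pi(fu)\|\le\|u\|_\fA .
\end{equation}
If $u\in\mathcal E$ and $u(R^{-1})=\overline{u(R)}$, then $\|u\|_\fA$ is the supremum of $\int fu$ over tests. The $O(n)$-invariant operators are generated by the $Q_{ab}$ \cite{How89}, so every invariant Hermitian contraction equals $\pi_n(f)$ for some test. Therefore
\begin{equation}\label{eq:duality}
 \|\overline\omega-\overline{\omega'}\|_1\le\|\phi_\omega-\phi_{\omega'}\|_\fA .
\end{equation}

\paragraph{Signed permutations.}
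Let $\cS_k\subset SO(k)$ be the group of signed permutation matrices of determinant one. It has at most $2^kk!$ elements, at mutual Frobenius distance at least $2$. For $\varsigma\in\cS_k$, let $V_\varsigma$ be the corresponding permutation of the tensor factors. Conjugations by $\pi_n(\varsigma)$ and by $V_\varsigma$ agree on operators that are even in each replica. It follows that
\begin{equation}\label{eq:perm}
 \pi_n(\varsigma)\text{ is a phase times }V_\varsigma\text{ on each sector }\cH_{p_1}\otimes\dots\otimes\cH_{p_k},\quad\vec p\in\{\pm\}^k.
\end{equation}
The diagonal element that flips coordinates $a$ and $b$ acts as a phase times $\Par_a\Par_b$.

\paragraph{Scales.}
We set $K=n^\kappa$ for a sufficiently small constant $\kappa>0$ and assume $2\le k\le K$. The exponent in $K^{O(1)}$ is always absolute; constants and powers of $\log n$ are absorbed into it. A quantity is \emph{negligible} if it is $\exp(-\Omega(K^3))$. By \eqref{eq:test}, a pointwise negligible function has negligible integral against every test.

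\section{Polarization estimates}\label{sec:polar}

For $\beta\in(0,\infty]$, the free energy of a Hermitian operator $Y$ is $F_\beta(Y)=\min_\rho\{\tr[\rho Y]-\mathrm S(\rho)/\beta\}$, where $\mathrm S$ is the von Neumann entropy. It is concave and $1$-Lipschitz in $Y$. This section proves the following.

\begin{proposition}[Low free energy implies small polarization]\label{prop:polar}
Fix $\beta\in(0,\infty]$ and $\eta\in(0,1/2]$. With probability $1-O_{\beta,\eta}(1/n)$, every state with $\tr[\rho H]-\mathrm S(\rho)/\beta\le F_\beta(H)+n^{1-\eta}$ has $\Lambda(\rho)\le Cn^{1-\eta/52}$.
\end{proposition}

Put $\epsilon=n^{-\eta/2}\ge n^{-1/4}$. Let $z$ be an antisymmetric matrix with independent uniform signs above the diagonal, and let
\[
 H_z=H+\frac\epsilon{\sqrt n}\sum_\alpha z_\alpha L_\alpha,\qquad L_\alpha=\ii\psi_i\psi_j\ \text{ for }\alpha=\{i<j\}.
\]

\subsection{Response to a random field}

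\begin{lemma}\label{lem:response}
For fixed $\beta\in(0,\infty]$ and large $n$, we have $\E_{\vec g,z}F_\beta(H_z)\ge\E_{\vec g}F_\beta(H)-C\epsilon^{14/13}n$.
\end{lemma}
\begin{proof}
For Hermitian $Y$, the Golden--Thompson inequality gives
\begin{equation}\label{eq:GT}
 \tfrac12\sum_\pm\tr e^{Y\pm\lambda L_\alpha}\le\cosh(\lambda)\tr e^Y,\qquad \tr[e^{(Y+\lambda L_\alpha)/2}e^{(Y-\lambda L_\alpha)/2}]\ge\tr e^Y .
\end{equation}
For finite $\beta$, apply the first bound to each sign and use Jensen's inequality. The free energy drops by at most $\beta\epsilon^2n/4$, which suffices.

Now let $\beta=\infty$. Attach to each pair $\alpha$ a qubit with lowering operator $\sa_\alpha$, and set
\[
 X=\frac1{\sqrt n}\sum_\alpha\sa_\alpha L_\alpha,\qquad N=\sum_\alpha\sa_\alpha^\dagger\sa_\alpha,\qquad\mathsf H=H+\epsilon(X+X^\dagger)+\nu N,\qquad\nu=\epsilon^{16/13}.
\]
We identify $z_\alpha$ with $\sa_\alpha+\sa_\alpha^\dagger$, and put $y_\alpha=\ii(\sa_\alpha-\sa_\alpha^\dagger)$. Each of these two families consists of commuting signs, so $\|X\pm X^\dagger\|\le n/2$. We compare the ground energy $\mathsf E$ of $\mathsf H$ with both sides of the claim.

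\paragraph{Upper bound on $\mathsf E$.}
Let $\rho_z$ be the Gibbs state of $H_z$ at inverse temperature $\beta'=\epsilon^{-14/13}$. As a trial state, take the uniform superposition of the vectors $|z\rangle\otimes|\sqrt{\rho_z}\rangle$, where $|\sqrt{\rho_z}\rangle$ is the canonical purification. If $z'$ is $z$ with the sign $\alpha$ flipped and $\lambda=\beta'\epsilon/\sqrt n$, then \eqref{eq:GT} gives
\[
 \langle\sa_\alpha^\dagger\sa_\alpha\rangle=\tfrac12\big(1-\E_z\tr[\sqrt{\rho_z}\sqrt{\rho_{z'}}]\big)\le\tfrac12(1-1/\cosh\lambda)\le\lambda^2/4 .
\]
Hence
\begin{equation}\label{eq:upperE}
 \mathsf E\le\E_zF_\infty(H_z)+n/\beta'+\nu\beta'^2\epsilon^2n=\E_zF_\infty(H_z)+2\epsilon^{14/13}n .
\end{equation}

\paragraph{Lower bound on $\mathsf E$.}
Let $\Omega$ be a uniformly random unit vector in the ground space of $\mathsf H$. Brackets now denote expectations in $\Omega$. Put $G=\mathsf H-\mathsf E\succeq0$ and $X_-=X-X^\dagger$. Then
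\begin{equation}\label{eq:lowerE}
 \mathsf E\ge E_0-\epsilon\|(X+X^\dagger)\Omega\|,\qquad\|(X+X^\dagger)\Omega\|^2\le\|X_-\Omega\|^2+4|\langle X^2\rangle| .
\end{equation}
We bound the last two terms in turn.

\paragraph{First term.}
We claim that $\|[G,X_-]\|\le Cn(1+\max_i\|\partial_iH\|)$. The contribution of $H$ is bounded by \eqref{eq:elementary}, and $[N,X_-]=-(X+X^\dagger)$. It remains to bound $n^{-1}\sum_{\alpha,\alpha'}[z_\alpha L_\alpha,y_{\alpha'}L_{\alpha'}]$. Equal pairs contribute at most $n$, and disjoint pairs commute. With $z$ and $y$ extended antisymmetrically, the pairs that share one index contribute
\[
 \frac2n\sum_i\Big[\Big(\sum_jz_{ij}\psi_j\Big)\Big(\sum_ly_{il}\psi_l\Big)-\sum_jz_{ij}y_{ij}\Big],
\]
which has norm at most $4n$. This proves the claim.

Since $[G,N]=\epsilon X_-$, we have $GN\Omega=\epsilon X_-\Omega$ and $\langle NGN\rangle=\frac12\langle[N,[G,N]]\rangle\le\epsilon n$. By Cauchy--Schwarz,
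\[
 \epsilon\|X_-\Omega\|^2=\langle X_-^\dagger GN\rangle\le\langle X_-^\dagger[G,X_-]\rangle^{1/2}\langle NGN\rangle^{1/2}.
\]
Therefore $\E\|X_-\Omega\|^2\le C\epsilon^{-1/2}n^{3/2}\le C\epsilon^{2/13}n^2$.

\paragraph{Second term.}
In $X^2$, equal pairs vanish because $\sa_\alpha^2=0$, and pairs sharing one index cancel because their $L$'s anticommute. For each quartet $I$ there remain six terms $\pm n^{-1}\Gamma_I\sa_\alpha\sa_{\alpha'}$. In terms of the unitaries $U_\alpha=[\sa_\alpha^\dagger,\sa_\alpha]L_\alpha$, commuting $G$ to the right gives
\begin{equation}\label{eq:pull}
 (G+\nu)\sa_\alpha\Omega=\frac\epsilon{\sqrt n}U_\alpha\Omega,\qquad (G+2\nu)\sa_\alpha\sa_{\alpha'}\Omega=\frac\epsilon{\sqrt n}(U_\alpha\sa_{\alpha'}+U_{\alpha'}\sa_\alpha)\Omega .
\end{equation}
The first identity gives $\|\sa_\alpha\Omega\|\le\epsilon/(\nu\sqrt n)$, so the second vector has norm at most $2\epsilon^2/(\nu n)$. Thus
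\begin{equation}\label{eq:X2}
 |\langle X^2\rangle|\le\frac{12\epsilon^2}{\nu n^2}\sum_I\|(G+2\nu)^{-1}\Gamma_I\Omega\| .
\end{equation}
Apply \eqref{eq:sumrule} to the Gibbs state of $\mathsf H$ at inverse temperature $\beta''$, and expand in an eigenbasis. A transition from a ground vector of Gibbs weight $p_0$ to a level with $G=x$ has coefficient $p_0(1-e^{-\beta''x})/x\ge p_0/(x+1/\beta'')$. All other terms are nonnegative. Letting $\beta''\to\infty$, Fatou's lemma gives
\[
 \E\sum_I\big\langle\Gamma_I^0(G+2\nu)^{-1}\Gamma_I^0\big\rangle\le\sigma_n^{-2}\,\E\|H\|\le Cn^4,
\]
where $\Gamma_I^0$ is centered in the maximally mixed state on the ground space. The squares of the subtracted means sum to at most $Cn^2$ by Corollary~\ref{cor:gram}. Hence
\[
 \E\sum_I\|(G+2\nu)^{-1}\Gamma_I\Omega\|^2\le Cn^4/\nu+Cn^2/\nu^2\le Cn^4/\nu .
\]
By Cauchy--Schwarz, \eqref{eq:X2} now gives $\E|\langle X^2\rangle|\le C\epsilon^2\nu^{-3/2}n^2=C\epsilon^{2/13}n^2$.

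Inserting both bounds in \eqref{eq:lowerE} yields $\E\,\mathsf E\ge\E E_0-C\epsilon^{14/13}n$. Together with \eqref{eq:upperE}, this proves the lemma.
\end{proof}

\subsection{From a random field to all fields}

\begin{proof}[Proof of Proposition~\ref{prop:polar}]
The function $\overline F(b)=\E_{\vec g}F_\beta(H+B_b)$ is concave and invariant under orthogonal conjugation of $b$. Let $b_0$ be the direct sum of $n/2$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Bring $z/\sqrt n$ to block normal form, and average over permutations of the blocks and over $z$. The result is $\overline\lambda b_0$, where $\overline\lambda$ is the expected mean singular value. The singular values have second moment $1-1/n$ and fourth moment at most $2$, so $\overline\lambda\ge1/2$ by H\"older's inequality. Every $b$ with $\|b\|\le\epsilon/2$ is a convex combination of conjugates of $\epsilon\overline\lambda b_0$. For such $b$, Lemma~\ref{lem:response} therefore gives
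\[
 \overline F(b)\ge\overline F(\epsilon\overline\lambda b_0)\ge\E_z\overline F(\epsilon z/\sqrt n)\ge\overline F(0)-C\epsilon^{14/13}n .
\]
By Corollary~\ref{cor:gram} and Gaussian concentration, $F_\beta(H+B_b)$ deviates from its mean by $t$ with probability at most $2e^{-nt^2/C}$. The ball $\|b\|\le1$ has a $1/n$-net of size at most $(3n)^{n^2}$. So with probability $1-e^{-n}$, all these deviations are at most $C\sqrt{n\log n}$, and
\begin{equation}\label{eq:allfields}
 F_\beta(H+B_b)\ge F_\beta(H)-C\epsilon^{14/13}n\qquad\text{whenever }\|b\|\le\epsilon/2 .
\end{equation}

Assume \eqref{eq:allfields} and Lemma~\ref{lem:typical}(a), and let $B=B_b$ with $\|b\|\le1$. Measure $\rho$ with the Kraus operators $(\cos(B/n)\pm\sin(B/n))/\sqrt2$, obtaining states $\rho_\pm$ with probabilities $q_\pm$. Their average equals the average of $e^{\pm\ii B/n}\rho\,e^{\mp\ii B/n}$. By \eqref{eq:elementary} its energy is at most $\tr[\rho H]+C$. Its entropy is at least $\mathrm S(\rho)$, so $\sum q_\pm\mathrm S(\rho_\pm)\ge\mathrm S(\rho)-\log2$. Since $\|2B/n\|\le1$,
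\[
 \sum_\pm\pm q_\pm\tr[\rho_\pm B]=\tr[\rho B\sin(2B/n)]\ge\tr[\rho B^2]/n .
\]
Use $\rho_\pm$ as a trial state for $H\mp\epsilon B/2$ in \eqref{eq:allfields}, and average. This gives
\[
 \frac\epsilon{2n}\tr[\rho B^2]\le C\epsilon^{14/13}n+n^{1-\eta}+C+\frac{\log2}\beta,\qquad\text{so}\qquad\tr[\rho B^2]\le C\epsilon^{1/13}n^2 .
\]
Finally, suppose $\sum_{i<j}b_{ij}^2=1$, and split $b$ according to whether its singular values exceed $\tau/\sqrt n$. The bilinear of the large part has norm at most $\sqrt n/\tau$, and the bound just proved applies to the small part. Hence $\Lambda(\rho)\le Cn(\tau^{-2}+\epsilon^{1/13}\tau^2)$. Take $\tau^2=\epsilon^{-1/26}$.
\end{proof}

\section{Decay of the characteristic function}\label{sec:decay}

In this section we fix a disorder that satisfies Lemma~\ref{lem:typical}(a). Let $\Psi=\xi_1\otimes\dots\otimes\xi_k$, where $\xi_a$ is a unit eigenvector of definite parity with energy $E_a$. For $v_1,\dots,v_4\in\mathbb R^k$, define
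\[
 H[v_1,\dots,v_4]=\sum J_{ijlm}\,\psi_i(v_1)\psi_j(v_2)\psi_l(v_3)\psi_m(v_4),\qquad E[v_1,\dots,v_4]=\sum_aE_a\prod_{j=1}^4(v_j)_a .
\]
The operator $H[\,\cdot\,]$ is Hermitian, and it is symmetric and multilinear in its arguments. The Hamiltonian of replica $a$ is $H_a=H[e_a,e_a,e_a,e_a]$.

\begin{lemma}[Moment bound]\label{lem:moment}
Let $v_1,\dots,v_4$ be unit vectors, $X=H[v_1,\dots,v_4]-E[v_1,\dots,v_4]$, and $p=\lceil K^3\rceil$. Then $\|X^p\Psi\|\le L^p$, where $L=K^{O(1)}\sqrt n$.
\end{lemma}
\begin{proof}
Expand $X$ into $k^4$ terms with coefficients of size at most one. Each term is either $H_a-E_a$ or a cross term $W=H[e_{a_1},\dots,e_{a_4}]$ whose indices are not all equal.

The cubic operators $\sum_{j,l,m}J_{ijlm}\psi_j(u_1)\psi_l(u_2)\psi_m(u_3)$ are symmetric in $u_1,u_2,u_3$, and have norm $\|\partial_iH\|/4$ when these are the same unit vector. By the polarization identity they have norm at most $C$ for all unit vectors. In particular $\|X\|\le Ck^4n\le n^2$.

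Let $\Phi=X^j\Psi$ with $j<p$, and let $r=\lceil p\log n\rceil$. By induction on $j$, it suffices to show that each term $Y$ in the expansion satisfies $\|Y\Phi\|\le K^{O(1)}\sqrt n\max\{\|\Phi\|,1\}$. We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
 \|Y\Phi\|\le\|\Phi\|^{1-1/r}\|Y^r\Phi\|^{1/r}.
\end{equation}

\paragraph{Diagonal terms.}
We have $(H_a-E_a)^r\Phi=\operatorname{ad}_{H_a}^r(X^j)\Psi$. By Lemma~\ref{lem:deriv}(b), this vector has norm at most $(C(4p+4r)^4\sqrt n)^rn^{2p}$. Since $n^{2p/r}\le e^2$, \eqref{eq:holder} gives the claim.

\paragraph{Cross terms.}
Suppose first that some replica $a$ occurs exactly once in $W$. Across the cut between $a$ and the other replicas, $W=\sum_i\psi_i'\otimes x_i$. Here $(\psi'_i)$ is one of the Majorana families $(\psi_i)$ or $(\ii\psi_i\Par)$, and the $x_i$ are Hermitian with norm at most $C$. Lemma~\ref{lem:product} gives $\langle W^{2r}\rangle\le(Cnr)^r$ in every state that is a product across this cut.

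Otherwise $W=\sum J_{ijlm}\psi_i\psi_j\otimes\psi_l\psi_m$ acts on two replicas, one of which we call $a$. In a product state, $\langle W^{2r}\rangle$ is the bilinear form $J^{\otimes2r}$ evaluated on two tensors of $4r$-point functions. Corollary~\ref{cor:gram} bounds it by $\|J\|^{2r}(Cnr)^{2r}$.

In both cases, $W^r$ maps each unit product vector to a vector of norm at most $(Cr\sqrt{n\log n})^r$. The vector $\Phi$ is obtained from $\Psi$ by a polynomial of degree at most $4p$, so its Schmidt rank across the cut is at most $(n+1)^{4p}$. Thus $\|W^r\Phi\|\le(n+1)^{2p}(Cr\sqrt{n\log n})^r\|\Phi\|$, and \eqref{eq:holder} again gives the claim.
\end{proof}

\begin{proposition}[No other peaks]\label{prop:decay}
There is an absolute constant $C_0\ge2$ with the following property. Fix $\gamma>0$ and suppose that $|E_a|\ge\gamma n$ for all $a$. Then, for large $n$,
\[
 |\langle\Psi,\pi_n(R)\Psi\rangle|\le2e^{-K^3}\qquad\text{whenever}\quad\dist_F(R,\cS_k)\ge\delta:=K^{C_0}/\sqrt n .
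\]
\end{proposition}
\begin{proof}
Let $t=6L/(\gamma n)$. Suppose that $|R_{ba}R_{ca}|<t$ for all $a$ and all $b\ne c$. Each column has an entry of size at least $k^{-1/2}$, so its other entries are at most $t\sqrt k$. Then $R$ is within $2k^{3/2}t$ of a signed permutation, which must have determinant one. For large $C_0$ this contradicts the hypothesis.

So $|R_{ba}R_{ca}|\ge t$ for some $a$ and some $b\ne c$. Let $X=H[Re_a,Re_a,e_b,e_c]$, for which $E[\,\cdot\,]=0$. Its conjugate is
\[
 \pi_n(R)^\dagger X\pi_n(R)=H[e_a,e_a,R^{-1}e_b,R^{-1}e_c],
\]
for which $|E[\,\cdot\,]|=|E_aR_{ba}R_{ca}|\ge6L$. Let $\Pi$ be the spectral projector of $X$ onto $[-eL,eL]$. Applying Lemma~\ref{lem:moment} to both operators gives $\|(I-\Pi)\Psi\|\le e^{-p}$ and $\|\Pi\,\pi_n(R)\Psi\|\le e^{-p}$.
\end{proof}

\section{Designs at zero and positive temperature}\label{sec:design}

\subsection{Decay and small polarization suffice}

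\begin{proposition}\label{prop:criterion}
Let $\omega=\rho_1\otimes\dots\otimes\rho_k$, where the $\rho_a$ are even states with $\Lambda(\rho_a)\le\Lambda$. Let $\cS$ be a subgroup of $\cS_k$ and $\chi$ a character of $\cS$. Suppose that
\begin{enumerate}
\item[(i)] $\pi_n(\varsigma)\omega=\chi(\varsigma)\omega$ for all $\varsigma\in\cS$;
\item[(ii)] $\phi_\omega(R)$ is negligible, uniformly over $\dist_F(R,\cS)\ge\delta$.
\end{enumerate}
Let $\omega_*$ be the maximally mixed state on the $\chi$-eigenspace of $\pi_n(\cS)$. Then
\[
 \|\overline\omega-\omega_*\|_1\le C/K+K^{O(1)}\big(\sqrt{\Lambda/n}+n^{-1/4}\big).
\]
\end{proposition}

The proof localizes $\phi_\omega$ near its peaks, reduces to the peak at the identity, and then compares that peak with the one of the maximally mixed state. Put
\[
 s_{\max}=\lfloor\delta^{-2}\rfloor,\qquad s=\lfloor s_{\max}/K^7\rfloor=n/K^{O(1)},\qquad m_t(R)=\sum_{\varsigma\in\cS}h(\varsigma R)^t .
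\]
The operator $\sum_\varsigma\pi_{2t}(\varsigma)$ is positive. So for $t\ge K^3$, \eqref{eq:h} gives $\|m_t\|_\fA\le m_t(I)\le2$.

\begin{lemma}[Localization]\label{lem:localize}
If a state satisfies (ii), then its characteristic function $\phi$ satisfies $\|\phi-\phi\,m_{2s}\|_\fA\le C/K$.
\end{lemma}
\begin{proof}
Let $f$ be a test, let $r=\lceil K^3\rceil$, and let $t\in[r,s_{\max}]$ be an integer. By \eqref{eq:h}, on the set $\dist_F(R,\cS)<\delta$ we have $m_t(R)=e^{-t\ell(R)}$ up to a negligible error, where $0\le\ell(R)\le\delta^2$. Consider the polynomial
\[
 q(t)=\int_{\dist_F(R,\cS)<\delta}f(R)\phi(R)\sum_{j\le r}\frac{(-t\ell(R))^j}{j!}\,dR .
\]
Up to negligible errors, $q(0)=\int f\phi$, and $q(t)=\int f\phi\,m_t$ at the integers under consideration. In particular $|q|\le3$ at those integers.

Let $q_{\max}$ be the maximum of $|q|$ on $[0,s_{\max}]$. Markov's polynomial inequality gives $|q'|\le2r^2q_{\max}/s_{\max}$ there. Hence $q_{\max}\le3+2r^3q_{\max}/s_{\max}$, and so $q_{\max}\le6$. It follows that $|q(2s)-q(0)|\le24r^2s/s_{\max}\le C/K$.
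\end{proof}

\begin{lemma}[Reduction to one peak]\label{lem:fold}
If $\omega$ and $\omega'$ satisfy (i) and $u=\phi_\omega-\phi_{\omega'}$, then $\|u\,m_{2s}\|_\fA\le2\|u\,h^s\|_\fA$.
\end{lemma}
\begin{proof}
We have $u(\varsigma R)=u(R\varsigma)=\chi(\varsigma)u(R)$, and $m_{2s}$ is invariant under $\cS$ on both sides. So $\int fu\,m_{2s}$ is unchanged if we replace a test $f$ by the average of $\chi(\varsigma\varsigma')f(\varsigma R\varsigma')$ over $\varsigma,\varsigma'\in\cS$. This compresses each $\pi(f)$ to the $\chi$-eigenspace and makes $fu$ invariant under $\cS$. Thus
\[
 \int fu\,m_{2s}=\int f_1\,u\,h^s,\qquad f_1=|\cS|\,f\,h^s .
\]
For any $\pi$, the operator $\pi(f_1)$ is the normalized partial trace of $|\cS|\,(\pi\otimes\pi_{2s})(f)$. Because of the compression,
\[
 \pm|\cS|\,(\pi\otimes\pi_{2s})(f)\preceq\sum_\varsigma\overline{\chi(\varsigma)}\,\pi(\varsigma)\otimes\pi_{2s}(\varsigma).
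\]
Taking the partial trace gives $\|\pi(f_1)\|\le m_s(I)\le2$, which proves the lemma.
\end{proof}

\begin{lemma}[Shape of the peak]\label{lem:peak}
If $\omega$ is a product of even states with polarization at most $\Lambda$, then
\[
 \|(\phi_\omega-h^{n/2})\,h^s\|_\fA\le K^{O(1)}\big(\sqrt{\Lambda/n}+n^{-1/4}\big).
\]
\end{lemma}
\begin{proof}
Let $f$ be a test and let $\mathcal B$ be the ball $\|R-I\|_F^2\le K^3/s$. Outside $\mathcal B$ the function $h^s$ is negligible. So it suffices to bound $\tr[\omega Z]-\Tr Z$ for the even Hermitian operator
\[
 Z=\int_{\mathcal B}f(R)h(R)^s\pi_n(R)\,dR .
\]
Replace the factors of $\omega$ by $I/d_n$ one at a time, and note that $\Lambda(I/d_n)=1$. After relabeling, the replica being replaced is the first one, and the others are in a product $\omega'$ of even states with polarization at most $\Lambda$. This step changes the expectation by at most $\|Y-\Tr Y\|$, where $Y=\tr_{2,\dots,k}[(I\otimes\omega')Z]$. In view of Lemma~\ref{lem:deriv}(c), we need to bound $D_r(Y)$.

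\paragraph{Differentiating.}
Derivatives in the first replica commute with the partial expectation. With $w=w(R)=(I-R)e_1/2$, we have $\partial_i\pi_n(R)=\psi_i(w)\pi_n(R)$. So for $S=\{i_1<\dots<i_r\}$,
\begin{equation}\label{eq:dZ}
 \partial_SZ=\pm\sum_{\vec b\in[k]^r}\psi_{i_1}^{b_1}\cdots\psi_{i_r}^{b_r}Z_{\vec b},\qquad Z_{\vec b}=\int_{\mathcal B}f\,h^s\,w_{b_1}\cdots w_{b_r}\,\pi_n\,dR .
\end{equation}
The operators $Z_{\vec b}$ do not depend on $S$. Let $r_0$ be the number of entries of $\vec b$ that equal $1$. We claim that
\begin{equation}\label{eq:Zb}
 \|Z_{\vec b}\|\le\big(K^{O(1)}/\sqrt n\big)^{r+r_0}.
\end{equation}
The extra power comes from the identity $w_1=\sum_bw_b^2$. If $r>K^{5/2}$, then $\|f\|_{L^1}\le2^r$, and \eqref{eq:Zb} follows from the bound $\|w\|_2^2\le K^3/s$ on $\mathcal B$.

If $r\le K^{5/2}$, a negligible error is smaller than $n^{-r}$, so we may extend the integral to all of $SO(k)$. The matrix $T=(I-R)(I+R)^{-1}$ is antisymmetric. Differentiating $\Tr\pi_{2t}=h^t$ along the generator $e_be_c^\top-e_ce_b^\top$, with $b\neq c$, gives
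\[
 2t\,h(R)^t\,T_{bc}=\Tr[Q_{bc}\pi_{2t}(R)],\qquad\text{where }\Tr[Q_{bc}^\dagger Q_{bc}]=2t .
\]
Hence $\|h^tT_{bc}\|_\fA\le t^{-1/2}$. We have $w=T(I+R)e_1/2$, and the entries of $(I+R)/2$ have Fourier norm at most one. Therefore $\|h^tw_b\|_\fA\le kt^{-1/2}$. Now replace each $w_1$ in $Z_{\vec b}$ by $\sum_bw_b^2$, and give each of the $r+r_0$ resulting factors a power $h^t$ with $t=\lfloor s/2r\rfloor$. Then \eqref{eq:test} and submultiplicativity give \eqref{eq:Zb}.

\paragraph{Summing over sites.}
Fix $\vec b$. The monomial in \eqref{eq:dZ} is a unitary on the first replica, tensored with a monomial $\Xi_S$ of degree $r-r_0$ on the others. Each $\Xi$ arises from at most $n^{r_0}$ sets $S$. Let $\Omega'$ purify $\omega'$. For every unit vector $\zeta$ of the first replica, Bessel's inequality gives
\[
 \sum_S\big\|(I\otimes\langle\Omega'|\Xi_S)\,Z_{\vec b}\,(\zeta\otimes\Omega')\big\|^2\le n^{r_0}\,\|M\|\,\|Z_{\vec b}\|^2,
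\]
where $M$ is the Gram matrix of the distinct monomials $\Xi$ in the state $\omega'$. Corollary~\ref{cor:gram}, applied to $n(k-1)$ modes, gives $\|M\|\le(Cnk)^{(r-r_0)/2}$. So $\vec b$ contributes at most $(K^{O(1)}n^{-1/4})^{r+r_0}$ to $D_r(Y)$.

In the case $r=2$, $r_0=0$ we do better. If $b_1=b_2$, then $\|M\|\le2\Lambda$. If $b_1\ne b_2$, then $M$ is a principal submatrix of a tensor product of two matrices $M_1$, so $\|M\|\le4$. Summing over $\vec b$,
\[
 D_2(Y)\le K^{O(1)}\big(\sqrt\Lambda/n+n^{-3/4}\big),\qquad D_r(Y)\le\big(K^{O(1)}n^{-1/4}\big)^r\quad(r\ge4).
\]
Lemma~\ref{lem:deriv}(c) now bounds each of the $k$ replacement steps by the claimed quantity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
The state $\omega_*$ is $O(n)$-invariant, and its characteristic function is
\[
 \phi_*(R)=\frac{\sum_\varsigma\overline{\chi(\varsigma)}\,h(\varsigma R)^{n/2}}{\sum_\varsigma\overline{\chi(\varsigma)}\,h(\varsigma)^{n/2}} .
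\]
By \eqref{eq:h}, the denominator is one up to a negligible error, $\omega_*$ satisfies (ii), and $(\phi_*-h^{n/2})h^s$ is pointwise negligible. Lemmas~\ref{lem:localize} and~\ref{lem:fold} therefore give
\[
 \|\phi_\omega-\phi_*\|_\fA\le C/K+2\|(\phi_\omega-h^{n/2})h^s\|_\fA .
\]
Conclude with Lemma~\ref{lem:peak} and \eqref{eq:duality}.
\end{proof}

\subsection{Proof of the main theorems}

Discarding copies does not increase trace distance, so we may take $k=\lfloor K\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:ground}]
Work on the events of Lemma~\ref{lem:typical} with $\beta=1$ and of Proposition~\ref{prop:polar} with $\beta=\infty$. Let $\xi$ be an eigenvector as in the statement, and take $\omega=(\xi\xi^\dagger)^{\otimes k}$ and $\cS=\cS_k$. The energy of $\xi$ is at most $-\gamma n/2$, so Proposition~\ref{prop:decay} gives (ii). Condition (i) follows from \eqref{eq:perm}.

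We next identify $\omega_*$. The diagonal elements of $\cS_k$ force all replicas to have the same parity. In the sector containing $\xi^{\otimes k}$, \eqref{eq:perm} shows that the $\chi$-eigenspace is the symmetric subspace. The same is true in the opposite sector, because a reflection in $O(n)$ exchanges the two sectors and fixes $\omega_*$. Thus $\omega_*=\Haar_k$, and Propositions~\ref{prop:polar} and~\ref{prop:criterion} give
\[
 \|\mathcal T_k(\xi\xi^\dagger)-\Haar_k\|_1\le C/K+K^{O(1)}n^{-\eta/104}.
\]
Taking $\kappa$ to be a small absolute multiple of $\eta$ proves the second assertion.

For the first, $\mathcal U_O$ acts on the coupling vector by an orthogonal matrix. So the law of $\xi_{\vec g}\xi_{\vec g}^\dagger$ is $O(n)$-invariant, and $\E(\xi_{\vec g}\xi_{\vec g}^\dagger)^{\otimes k}=\E\,\mathcal T_k(\xi_{\vec g}\xi_{\vec g}^\dagger)$. Apply the second assertion with $\eta=1/2$, and decrease $c$.
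\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}(a)]
Work on the events of Lemma~\ref{lem:typical} and of Proposition~\ref{prop:polar} with $\eta=1/2$. Decompose $\rho_\beta=q_+\rho_++q_-\rho_-$ according to parity. Then $|q_\pm-1/2|\le n^{-1/4}$, so $\rho_\pm\preceq3\rho_\beta$ and $\Lambda(\rho_\pm)\le Cn^{1-1/104}$.

Fix $\vec p\in\{\pm\}^k$, let $\omega=\bigotimes_a\rho_{p_a}$, and let $\cS$ be the diagonal subgroup of $\cS_k$. Then (i) holds, and $\omega_*$ is maximally mixed on the two sectors $\pm\vec p$.

We check (ii). Up to negligible weight, $\omega$ is a mixture of products of eigenvectors with energies at most $-\gamma n$. So Proposition~\ref{prop:decay} covers all $R$ with $\dist_F(R,\cS_k)\ge\delta$. The remaining $R$ have the form $e^X\varsigma$, where $\|X\|_F\le2\delta$ and $\varsigma$ is not diagonal. The power series of $\pi_n(e^X)$ is a combination of Majorana monomials whose coefficients have absolute sum at most $e^{nk\delta}$. By \eqref{eq:perm}, each monomial contributes a product of traces, one for each cycle of $\varsigma$. Every such trace has modulus at most one, and a cycle of length at least two gives at most $\max\|\rho_\pm\|$. Hence $|\phi_\omega(R)|\le3e^{nk\delta-\gamma n}$, which is negligible.

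Now apply Proposition~\ref{prop:criterion} and average over $\vec p$. The law of $\vec p$ is within $O(kn^{-1/4})$ of uniform, and the uniform average of $\omega_*$ is maximally mixed. Thus
\[
 \|\mathcal T_k(\rho_\beta)-(I/d_n)^{\otimes k}\|_1\le C/K+K^{O(1)}n^{-1/208}.
\]
Since $\E\rho_\beta^{\otimes k}=\E\,\mathcal T_k(\rho_\beta)$, a small absolute $\kappa$ finishes the proof.
\end{proof}

\section{The number of copies}

\subsection{A nearly linear lower bound at high temperature}
We use the following estimate.

\begin{lemma}[Perturbed partition function bound, \cite{AACH26}]\label{lem:quench}
For $\beta\ge0$, a quartet $I$, and $|t|\le1/(8e(1+\beta))$,
\[
 \E\tr[e^{-(\beta+t)H}\Gamma_Ie^{tH}\Gamma_I]\le\tfrac83\,\E\tr e^{-\beta H}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}(b)]
Let $\rho_a$ be the Gibbs state with couplings $\sqrt t\,\vec g+\sqrt{1-t}\,\vec g^{\,a}$, where the $\vec g^{\,a}$ are independent copies of $\vec g$. Put $\omega=\bigotimes_a\rho_a$. At $t=1$ we have $\E\omega=\E\rho_\beta^{\otimes k}$. At $t=0$ the state $\E\omega$ is maximally mixed, by sign symmetry. Write $\rho_{a,I}$ for the derivative of the Gibbs state $\rho_a$ in its $I$th coupling. Gaussian interpolation gives $\frac d{dt}\E\omega=\E\Theta$, where
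\[
 \Theta=\sum_{a<b}\sum_I\rho_{a,I}\otimes\rho_{b,I}\otimes\bigotimes_{c\ne a,b}\rho_c .
\]
By H\"older's inequality, $\|\Theta\|_1\le\|\omega^{-1/4}\Theta\,\omega^{-1/4}\|_F$. Different pairs $(a,b)$ are orthogonal in this norm, because $\tr\rho_{a,I}=0$. Define $\mathcal F_{IJ}=\tr[\rho^{-1/2}\rho_{,I}\,\rho^{-1/2}\rho_{,J}]$. Then $\|\Theta\|_1^2\le\sum_{a<b}\tr[\mathcal F_a\mathcal F_b]\le(\sum_a\|\mathcal F_a\|_F)^2$, and so $\Delta_k\le k\,\E\|\mathcal F\|_F$.

In an eigenbasis of $\rho$ with eigenvalues $p_x$, the $(x,y)$ entry of $\rho_{,I}$ is $-\beta\sigma_n(\Gamma_I^0)_{xy}$ times the logarithmic mean of $p_x$ and $p_y$. The square of that mean is at most $(p_x^2+p_y^2)/2$, and centering only decreases the resulting quadratic form. Hence
\[
 0\preceq\mathcal F\preceq\beta^2\sigma_n^2\operatorname{Re}\mathcal C(1/2),\qquad\mathcal C(u)_{IJ}=\tr[\rho^{1+u}\Gamma_I\rho^{-u}\Gamma_J].
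\]
The matrix $\mathcal C(u)$ is a sum of positive semidefinite matrices with weights $p_x^{1+u}p_y^{-u}$. So $\|\mathcal C(u)\|_F$ is log-convex in $u$. Corollary~\ref{cor:gram} gives $\|\mathcal C(0)\|_F\le Cn^2$. Let $Z=\tr e^{-\beta H}$. By Cauchy--Schwarz and Lemma~\ref{lem:quench},
\[
 \E\|\mathcal C(1/\vartheta)\|_F^{1/2}\le\E\big(\tr\mathcal C(1/\vartheta)\big)^{1/2}\le\big(\tfrac83n^4\,\E Z\,\E Z^{-1}\big)^{1/2}\le Cn^2,
\]
where the last step is Gaussian concentration of $\log Z$. Log-convexity and Jensen's inequality now give $\E\|\mathcal C(1/2)\|_F\le(Cn^2)^{1-\vartheta/2}(Cn^2)^\vartheta$. Therefore $\Delta_k\le Ck\sigma_n^2n^{2+\vartheta}$.
\end{proof}

\subsection{A linear upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Measure $\sum_{a<b}\sum_I\Gamma_I^{(a)}\Gamma_I^{(b)}$ on $\rho^{\otimes k}$, and write $\mu_I=\tr[\rho\Gamma_I]$. The mean is $\binom k2\|\vec\mu\|_2^2$. In the variance, disjoint pairs of replicas contribute nothing. By Corollary~\ref{cor:gram}, a repeated pair contributes at most $\|M_4\|_F^2\le Cn^4$, and two pairs that share one replica contribute at most $\|\sum_I\mu_I\Gamma_I\|^2\le Cn^2\|\vec\mu\|_2^2$. So the variance is at most $C(k^2n^4+k^3n^2\|\vec\mu\|_2^2)$.

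For the Gibbs state and the ground state, Lemma~\ref{lem:typical} gives, with high probability,
\[
 \|\vec\mu\|_2^2\ge\frac{\tr[\rho H]^2}{\sigma_n^2\|\vec g\|_2^2}\ge\frac{\gamma^2n}4 .
\]
For the maximally mixed state $\vec\mu=0$, and for a Haar-random state in a sector $\E\|\vec\mu\|_2^2\le2n^4/d_n$. Compare the outcome with $\binom k2\gamma^2n/8$. By Chebyshev's inequality, the test errs with probability $O_\beta(n/k+n^2/k^2)+o(1)$ under each hypothesis. This is at most $1/8$ when $C_\beta$ is large.
\end{proof}

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let the state be $\rho\otimes\tau$. It suffices to show that $\langle e^{\theta W}\rangle\le2e^{n\theta^2}$ for real $\theta$. Since $\rho\preceq\rho+\Par\rho\Par$, we may assume that $\rho$ is even, at the cost of the factor $2$.

The linear map that reverses products of Majoranas is positive, and it multiplies an even monomial $\Gamma_S$ by $\ii^{|S|}$. Let $\rho'$ be the image of $\rho$. Adjoin fresh Majoranas $\psi_j'$ in the maximally mixed state. The operators $\widetilde\psi_j=\ii\psi_j+\sqrt2\psi_j'$ satisfy the Majorana anticommutation relations, and their moments in $\rho'$ equal the moments of the $\psi_j$ in $\rho$. Hence
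\[
 \langle e^{\theta W}\rangle_{\rho\otimes\tau}=\langle e^{\ii\theta W+\sqrt2\theta W'}\rangle_{\rho'\otimes\tau},\qquad W'=\sum_j\psi_j'\otimes x_j .
\]
Expand in a Dyson series in $W'$. At order $l$, each tuple $(j_1,\dots,j_l)$ gives a product of contractions, integrated over a simplex of volume $1/l!$. By the symmetry $\psi'_j\mapsto-\psi'_j$, it vanishes unless every index occurs an even number of times. For $l=2p$ there are at most $(2p-1)!!\,n^p$ such tuples. The series is therefore at most $\sum_p(2\theta^2n)^p(2p-1)!!/(2p)!=e^{n\theta^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
(a) Substitute $\psi_i\cos\theta+\psi_i'\sin\theta$ for each $\psi_i$ in $Y$, where the $\psi'_i$ are fresh Majoranas. The result is a trigonometric polynomial of degree at most $\ell$ and of constant norm. By Bernstein's inequality, its derivative $\sum_i\psi'_i\partial_iY$ at zero has norm at most $\ell\|Y\|$. Repeat this with $r$ different fresh families to obtain an operator $Y'$ with $\|Y'\|\le\ell^r\|Y\|$. The normalized partial trace of $Y'^\dagger Y'$ over the fresh modes is $r!\sum_{|S|=r}(\partial_SY)^\dagger\partial_SY$.

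(b) We have $(\partial_S\Gamma_T)^\dagger\partial_S\Gamma_{T'}=\mathbf 1_{S\subseteq T\cap T'}\Gamma_T^\dagger\Gamma_{T'}$. Also $[\Gamma_I,\Gamma_T]=(1-(-1)^{|I\cap T|})\Gamma_I\Gamma_T$. Together these give
\[
 [H,Y]=-\sum_{1\le|S|\le4}(-2)^{|S|}(\partial_SH)^\dagger\partial_SY .
\]
By Cauchy--Schwarz, the norm is at most $\sum_{r=1}^42^rD_r(H)D_r(Y)$. Applying (a) to the cubic operators $\partial_iH$ gives $D_r(H)^2\le C\sum_i\|\partial_iH\|^2$.

(c) Let $\mathcal N_t\Gamma_S=t^{|S|}\Gamma_S$. For $t=\cos\theta$ this is the substitution in (a) followed by the partial trace, so it is unital and completely positive. We have $\frac d{dt}\mathcal N_tY=\sum_i\psi_i\mathcal N_t\partial_iY$. The Cauchy--Schwarz and Kadison--Schwarz inequalities then give $\|Y-\Tr Y\|\le\sqrt n\,D_1(Y)$.

Next, let $U=\sum_Tu_T\Gamma_T$ be odd and anti-Hermitian. Then
\[
 \sum_S(-1)^{|S|}(\partial_SU)^\dagger\partial_SU=-\sum_{T\cap T'=\varnothing}u_Tu_{T'}\Gamma_T\Gamma_{T'}=0,
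\]
because disjoint odd monomials anticommute. Hence
\begin{equation}\label{eq:odd}
 U^\dagger U\preceq\sum_{|S|\text{ odd}}(\partial_SU)^\dagger\partial_SU .
\end{equation}
Take $U=\partial_iY$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
(a) By \eqref{eq:odd}, we have $\|\partial_iH\|^2\le\|\sum_jA_j^2\|+\sigma_n^2\sum_{I\ni i}g_I^2$, where $A_j=\ii\,\partial_j\partial_iH$. Split each $A_j$ into three parts $A_{j,l}$, according to the position $l$ of $j$ in $I\setminus\{i\}$. Then $A_j^2\preceq3\sum_lA_{j,l}^2$. For fixed $l$, the $A_{j,l}$ are independent Gaussian combinations of Hermitian unitaries, each with total variance at most $3/n$. Wick's formula gives $\|\E\exp(nA_{j,l}^2/12)\|\le\sqrt2$. Repeated use of the Golden--Thompson inequality then gives
\[
 \Pr\Big[\big\|\textstyle\sum_jA_{j,l}^2\big\|\ge t\Big]\le2^ne^{-nt/12}.
\]
With chi-squared tails and a union bound, this proves both claims about $\partial_iH$ and the claim about $\|\vec g\|_2$. The matrix $J$ is a Gaussian series with variance parameter $O(\sigma_n^2n^2)=O(1/n)$. Its bound follows from the matrix Gaussian series inequality \cite{Tro12}, which gives $\Pr[\|J\|\ge t]\le2n^2e^{-nt^2/C}$.

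(b) For $t\in[0,1]$, Jensen's inequality in an energy eigenbasis gives $\tr[\rho_\beta^{1-t}\Gamma_I\rho_\beta^t\Gamma_I]\ge e^{-\beta\|[H,\Gamma_I]\|}$. The expectation of the right side is at least $e^{-C\beta}$. By \eqref{eq:sumrule} and Corollary~\ref{cor:gram}, it follows that $\frac d{d\beta}\E\log\Tr e^{-\beta H}\ge\beta n/C$ for $\beta\le1$. The derivative is nonnegative for all $\beta$. So by Gaussian concentration, $\log\Tr e^{-\beta H}\ge2\beta\gamma n$ with the required probability, if $\gamma=\gamma(\beta)$ is small enough. The energies above $-\gamma n$ then have total weight at most $e^{\beta\gamma n}/\Tr e^{-\beta H}\le e^{-\beta\gamma n}$.

(c) Let $\xi$ be a ground vector, and let $\tau$ be the average of $\Gamma_S\xi\xi^\dagger\Gamma_S^\dagger$ over $|S|=r$. By (a), its energy is at most $E_0+Cr$. By Corollary~\ref{cor:gram},
\[
 \tr\tau^2=\tbinom nr^{-2}\|M_r(\xi\xi^\dagger)\|_F^2\le(Cr/n)^r .
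\]
Since $\mathrm S(\tau)\ge-\log\tr\tau^2$, using $\tau$ as a trial state gives
\[
 \log\|\rho_\beta\|=\beta(F_\beta(H)-E_0)\le C\beta r-r\log(n/Cr).
\]
Take $r$ to be a small multiple of $n$, depending on $\beta$, and decrease $\gamma$ if necessary. Finally, $\tr[\rho_\beta\Par]$ has mean zero, because reflections in $O(n)$ reverse parity. By Duhamel's formula and Corollary~\ref{cor:gram}, it is a $C\beta n^{-1/2}$-Lipschitz function of $\vec g$. Gaussian concentration completes the proof.
\end{proof}

\end{document}
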